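# The Price of Interpreting Structural Information: Decoders, Knowledge Trees, and Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structural information learning machine finds an encoding tree of maximum decoding information, called a decoder, and reads its knowledge from the features common to each module. Li [12] states as a thesis that decoders admit such a reading. We ask how much decoding information common features can account for. We consider data with binary attributes, linked by similarity, in which linked points differ in at most $r$ attributes. The decoder itself can fail: already for $r=1$, the common features of every decoder may account for a vanishing fraction. However, some encoding tree always accounts for a $1/(r+1)$ fraction, up to lower-order terms, and this fraction is best possible. We also determine the exact fraction for every bound on the height. The tree is a random trie that never looks at the links. It captures a $1/(r+1)$ fraction of the Shannon mutual information of a link, less three bits, whatever the numbers of points and attributes.

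## 1 Introduction

Mutual information measures how much one observation reveals about another. Gács and Körner [6] showed that it need not correspond to anything that both observers can name. Structural information theory, due to Li and Pan [13], measures information that does have a name. The vertices of a graph receive codewords in an encoding tree, and the two ends of an edge share the common prefix of their codewords. The average information in this prefix is the *decoding information* of Li [12], and a tree that maximizes it is a *decoder*.

Li's learning machines go one step further. They link data points by similarity, find a decoder, and label every module with the features common to its members. The result is a *knowledge tree*, whose labels are used to place new data points. This works only if the labels distinguish the modules. Li lists the interpretability of decoders as a thesis without proof [12, Section 13, item 6]. We ask its quantitative form:

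> *How much of the decoding information of a data space can be accounted for by the common features of modules?*

The closest earlier work concerns the price of explainability, introduced by Dasgupta, Frost, Moshkovitz and Rashtchian [5] for $k$-means and $k$-medians. Gamlath, Jia, Polak and Svensson [7], among others, used random coordinate cuts for it. Gupta, Pittu, Svensson and Yuan [9] proved that the price for $k$-medians is $(1+o(1))\ln k$. These results measure distances to centers. For graphs, Argov and Wagner [1] bound the conductance of one coordinate cut by a ratio of mean squared distances, which does not compare a whole tree with the best unrestricted tree. Bogdanov and Mossel [3] studied agreement on common bits when a uniform string is perturbed by independent noise, whereas our data sets are arbitrary. To our knowledge, the question above has not been studied.

Our tree is not new. It is the trie of the LSH forest of Bawa, Condie and Ganesan [2], with the bit sampling of Indyk and Motwani [11]. Shearer's inequality [4] can analyze it after conditioning on the attributes in which two linked points differ. With $m$ attributes, that conditioning costs about $r\log m$ bits, while $n$ points carry at most $\log n$ bits. So the argument gives nothing once $m\ge n^{1/r}$. Our main tool is a form of Shearer's inequality in which this cost does not depend on $m$. Its proof uses the device of pinning random coordinates and drawing the others independently, known from Montanari [14] and from Raghavendra and Tan [16].

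Section 2 gives an overview, and Section 3 the definitions. Section 4 analyzes random tries. Section 5 proves the interpretation principle, and Section 6 proves its limitations. Section 7 concludes. Logarithms are to base 2.

## 2 Overview of the Price of Interpretation

Let $\mathcal D(G)$ be the decoding information of a data space $G$, and let $I(G)$ be the mutual information between the ends of a random link. We define the *knowledge information* $\mathcal K(G)$ like $\mathcal D(G)$, except that a module is credited only with the information in its common features. A superscript $k$ restricts the height of the tree to at most $k$.

For similarity data spaces whose links change at most $r$ attributes, Theorem 5.1 gives
$$c_{k,r}\,I(G)-3\;\le\;\mathcal K^k(G)\;\le\;\mathcal D^k(G)\;\le\;\mathcal D(G)\;\le\;I(G)+\log(I(G)+2)+2,$$
where
$$c_{k,r}=\max_{0=p_0\le p_1\le\dots\le p_{k-1}\le1}\ \sum_{i=1}^{k-1}(p_i-p_{i-1})(1-p_i)^r,\qquad c_{\infty,r}=\frac1{r+1}.\tag{1}$$
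The sums are lower Riemann sums of $(1-p)^r$, so $c_{k,r}$ increases to $c_{\infty,r}$. For height two, the maximum is at $p_1=1/(r+1)$, and $c_{2,r}\ge 1/(e(r+1))$.

The other results complete this picture.

1. The constant $c_{k,r}$ is best possible for all $k$ and $r$, both for $\mathcal K^k$ against $\mathcal D$ and for $\mathcal D^k$ against $I$ (Theorems 6.1 and 6.2).
2. With no bound on the lengths of links, a guarantee holds link by link (Theorem 5.2).
3. Exact decoders may carry almost no knowledge (Theorem 6.3). Giving up an $\varepsilon$ fraction of the decoding information secures knowledge $\Omega(\varepsilon I(G)/r)-O(1)$ (Theorem 5.3).

## 3 Decoding Information and Knowledge Information

### 3.1 Data spaces

Let $V$ be a finite set of points. Each point $x$ has an attribute vector in $\{0,1\}^m$, also written $x$, with $|x|$ ones. Different points may have the same vector. Let $\Delta(x,y)$ be the set of attributes in which $x$ and $y$ differ, and let $\delta(x,y)=|\Delta(x,y)|$.

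**Definition 3.1** (Data space). A *data space* $G$ is a graph on $V$ with symmetric weights $w\ge0$, no loops and no isolated points. It need not be connected. Pairs of positive weight are *links*. It has *radius* $r$ if $\delta(x,y)\le r$ for every link.

Let ${\rm vol}(G)=\sum_{x,y}w(x,y)$. Throughout, $(X,Y)$ has law $Q(x,y)=w(x,y)/{\rm vol}(G)$, and $\pi$ is the law of $X$. We put $I(G)=I(X;Y)$.

**Definition 3.2** (Similarity data space). We call $G$ a *similarity data space* if $w(x,y)=a(x,y)+a(y,x)$ for some $a\ge0$ such that, for all $y,y'\ne x$,
$$|y'|=|y|\ \text{ and }\ \delta(x,y')\le\delta(x,y)\quad\Longrightarrow\quad a(x,y')\ge a(x,y).$$

For example, $a(x,\cdot)$ may be any nondecreasing function of Hamming, Jaccard, cosine or correlation similarity to $x$, and the function may depend on $x$. This includes kernel graphs. When ties are kept together, it also includes nearest-neighbor graphs and the graphs of greatest weights in [12, Section 10.3]. The *threshold graph* of radius $r$ links all pairs of different points with $\delta\le r$, with unit weights.

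### 3.2 Decoding information

An *encoding tree* $T$ is a rooted tree of nonempty sets, called *modules*. Its root is $V$, the children of a module partition it, and its leaves are singletons. Let $T_{xy}$ be the smallest module containing $x$ and $y$, and put
$$\ell_T(x,y)=\log\frac1{\pi(T_{xy})}.$$
The sum defining structural entropy telescopes to $\mathcal H^T(G)=\mathbb E\log(\pi(T_{XY})/\pi(Y))$; see [12, Lemma 4.1] and [15]. Hence Li's quantity $H(\pi)-\mathcal H^T(G)$ takes the following form.

**Definition 3.3** (Decoding information, Li [12]). Let $\mathcal D^T(G)=\mathbb E\,\ell_T(X,Y)$. Let $\mathcal D^k(G)$ be its maximum over trees of height at most $k$, and let $\mathcal D=\mathcal D^\infty$. A tree attaining $\mathcal D(G)$ is a *decoder*.

**Lemma 3.1** (Upper bound by mutual information). *Every data space satisfies $\mathcal D(G)\le I+\log(I+2)+2$, where $I=I(G)$.*

*Proof.* This is a routine change of measure. For fixed $y$, the points $x$ with $\ell_T(x,y)\ge t$ form a module or the empty set, and therefore
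$$\pi\{x:\ell_T(x,y)\ge t\}\le2^{-t}.\tag{2}$$
So for $0<\theta<1$ we have $\sum_{x,y}\pi(x)\pi(y)2^{\theta\ell_T(x,y)}\le\int_0^1u^{-\theta}du=1/(1-\theta)$. Jensen's inequality gives
$$\theta\,\mathcal D^T(G)-I=\mathbb E\log\frac{\pi(X)\pi(Y)2^{\theta\ell_T(X,Y)}}{Q(X,Y)}\le\log\frac1{1-\theta}.$$
Take $\theta=(I+1)/(I+2)$ and use $\log(I+2)\le I+1$. ∎

### 3.3 Knowledge information

The features of a point are its attribute values, $F(x)=\{(j,x_j):j\in[m]\}$. Thus the features used for interpretation are the ones that determine the links. Following [12, Definition 7.3], the knowledge tree labels a module $A$ with $F(A)=\bigcap_{x\in A}F(x)$. The points that match this label form the *extension* of $A$, in the language of concept analysis [8]:
$$\overline A=\{z\in V:F(A)\subseteq F(z)\}\supseteq A.$$

**Definition 3.4** (Knowledge information). Let
$$\mathcal K^T(G)=\mathbb E\log\frac1{\pi(\overline{T_{XY}})}.$$
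Let $\mathcal K^k(G)$ be its maximum over trees of height at most $k$, and let $\mathcal K=\mathcal K^\infty$.

Always $0\le\mathcal K^T\le\mathcal D^T$. A module defined by its common features receives full credit, and a module with no common feature receives none. The maximum ranges over all encoding trees, not only decision trees.

## 4 Random Tries and a Shearer Inequality with Free Attributes

Give the attributes independent uniform priorities $\tau_j\in[0,1]$, and let $S_p=\{j:\tau_j\le p\}$. We write $\mathbb E_\tau$ for expectation over the priorities. For $x,y\in V$ and $S\subseteq[m]$, define
$$h_x(S)=\log\frac1{\pi\{z:z_S=x_S\}},\qquad [x,y]=\{v\in\{0,1\}^m:v_j=x_j\text{ for all }j\notin\Delta(x,y)\}.$$
Every $v\in[x,y]$ satisfies $\delta(x,v)+\delta(v,y)=\delta(x,y)$.

### 4.1 The inequality

**Lemma 4.1** (Shearer inequality with free attributes). *For each $p\in(0,1)$ there is a probability distribution $\nu_p$ on $\{0,1\}^m$ such that, for all $x,y\in V$,*
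$$\mathbb E_\tau\,h_x\big(S_p\setminus\Delta(x,y)\big)\ \ge\ p\log\frac1{\nu_p[x,y]}-\delta(x,y)\,\psi(p),$$
*where $\psi(p)=\log\frac1{1-p}-p\log e$.*

*Proof.* For $S\subseteq[m]$, define a distribution $\lambda_S$ as follows. Draw $z\sim\pi$ and keep $z_S$. Then draw each remaining attribute independently from its conditional law under $\pi$ given $z_S$. For $0\le u<1$, let $\Lambda_u=\mathbb E_\tau\lambda_{S_u}$.

Fix $x,y$. Write $h=h_x$, $s=\delta(x,y)$ and $U=[m]\setminus\Delta(x,y)$. If $S\subseteq U$, summing out the attributes outside $U$ gives
$$\log\frac1{\lambda_S[x,y]}=h(S)+\sum_{j\in U\setminus S}\big(h(S\cup\{j\})-h(S)\big).\tag{3}$$

Now take $S=S_u\cap U$ and put $\phi(u)=\mathbb E_\tau h(S)$. This is a polynomial with $\phi(0)=0$. Differentiating in each coordinate gives
$$\phi'(u)=\sum_{j\in U}\mathbb E_\tau\big[h(S\cup\{j\})-h(S\setminus\{j\})\big].$$
The $j$th difference is independent of the event $j\notin S$, which has probability $1-u$. So the mean of (3) is $\phi(u)+(1-u)\phi'(u)$.

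The event $S_u\subseteq U$ has probability $(1-u)^s$ and is independent of $S$. Hence $\Lambda_u[x,y]\ge(1-u)^s\,\mathbb E_\tau\lambda_S[x,y]$. By Jensen's inequality,
$$\phi(u)+(1-u)\phi'(u)\ \ge\ \log\frac1{\Lambda_u[x,y]}-s\log\frac1{1-u}.\tag{4}$$

The left side of (4) is $(1-u)^2$ times the derivative of $\phi(u)/(1-u)$. Multiply (4) by $\kappa(u)=(1-p)/(1-u)^2$ and integrate over $[0,p]$. The left side becomes $\phi(p)$. Moreover,
$$\int_0^p\kappa(u)\,du=p,\qquad\int_0^p\kappa(u)\log\frac1{1-u}\,du=\psi(p).$$
Set $\nu_p=\frac1p\int_0^p\kappa(u)\Lambda_u\,du$, which does not depend on $x,y$. Jensen's inequality completes the proof. ∎

[Remark: For distinct vectors, taking $y=x$ and averaging over $x\sim\pi$ gives Shearer's inequality $\mathbb E_\tau H(X_{S_p})\ge pH(X)$. The lemma lets each point exclude attributes of its own choice, at a cost independent of $m$.]

### 4.2 Random tries

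**Definition 4.1** (Random trie). Fix $r\ge1$. For finite $k\ge2$, let $P=\{p_0,\dots,p_{k-1}\}$ attain the maximum in (1). For $k=\infty$, let $P=[0,1]$. The modules of $R_k$ are the singletons and, for each $p\in P$, the classes of points that agree on $S_p$. Equal modules are identified.

The tree $R_k$ has height at most $k$. Each class equals its extension, so $\mathcal K^{R_k}=\mathcal D^{R_k}$.

**Lemma 4.2** (Random trie lemma). *There is a probability distribution $\nu$ on $\{0,1\}^m$ such that all $x\ne y$ with $\delta(x,y)\le r$ satisfy*
$$\mathbb E_\tau\,\ell_{R_k}(x,y)\ \ge\ c_{k,r}\log\frac1{\nu[x,y]}-\frac{\log e}{r+1}.$$

*Proof.* Put $\sigma(t)=\sup\{p\in P:p<t\}$. Let $\tau^*$ be the least priority in $\Delta=\Delta(x,y)$, or $1$ if $\Delta$ is empty. Almost surely, the points agreeing with $x$ on $S_{\sigma(\tau^*)}\setminus\Delta$ form a module containing $y$. The priorities outside $\Delta$ are independent of $\tau^*$. So, with $\phi$ as in the previous proof,
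$$\mathbb E_\tau\,\ell_{R_k}(x,y)\ge\mathbb E\,\phi(\sigma(\tau^*)).$$

Let $\xi$ be the minimum of $r$ independent uniform variables, and let $\eta=\sigma(\xi)$. The functions $\phi$ and $\sigma$ are nondecreasing, and $\tau^*$ stochastically dominates $\xi$. Hence the right side is at least $\mathbb E\phi(\eta)$.

Since $\Pr(\xi>p)=(1-p)^r$, we have $\mathbb E\eta=c_{k,r}$. Since $\psi$ is nonnegative and increasing,
$$r\,\mathbb E\psi(\eta)\le r\,\mathbb E\psi(\xi)=r\Big(\frac1r-\frac1{r+1}\Big)\log e=\frac{\log e}{r+1}.$$
Apply Lemma 4.1 with $p=\eta$, omitting the null terms with $\eta=0$. Jensen's inequality gives the claim for $\nu=\mathbb E[\eta\,\nu_\eta]/c_{k,r}$. ∎

## 5 The Semantical Interpretation Principle

### 5.1 From midpoints to mutual information

In a similarity data space, let $(X',Y')$ have law proportional to $a$, and write $P(y\mid x)=\Pr(Y'=y\mid X'=x)$. The pair $(X,Y)$ is obtained by swapping $X'$ and $Y'$ according to a fair coin. Conditioning on the coin gives
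$$I(G)\le I(X';Y')+1,\qquad\Pr(X'=x)\le2\pi(x).\tag{5}$$

**Lemma 5.1** (Midpoint lemma). *Let $G$ be a similarity data space, $r\ge0$, and $\nu$ a probability distribution on $\{0,1\}^m$. There is a measure $\mu$ on $V$ of total mass at most $1$ such that, whenever $a(x,y)>0$ and $\delta(x,y)\le r$,*
$$\mu(y)\ \ge\ \frac{\nu[x,y]\,P(y\mid x)}{(r+1)(r+2)}.$$

*Proof.* Let $M(v,i,j)$ be the set of points whose vectors arise from $v$ by changing exactly $i$ zeros and $j$ ones. Draw $v\sim\nu$, and choose uniformly one of the $(r+1)(r+2)/2$ pairs $(i,j)$ with $i+j\le r$. Output a uniform point of $M(v,i,j)$ if this set is nonempty. Let $\mu(y)$ be the probability of output $y$.

For each $v\in[x,y]$, one of these sets, say $M$, contains $y$. Every $y'\in M$ has $|y'|=|y|$ and
$$\delta(x,y')\le\delta(x,v)+\delta(v,y)=\delta(x,y).$$
Definition 3.2 therefore gives $P(y\mid x)\,|M\setminus\{x\}|\le1$. As $y\in M\setminus\{x\}$, it follows that $1/|M|\ge P(y\mid x)/2$. Sum over $v\in[x,y]$. ∎

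### 5.2 The principle

**Theorem 5.1** (Semantical interpretation principle). *Let $G$ be a similarity data space of radius $r\ge1$, and let $2\le k\le\infty$. Then*
$$\mathcal K^k(G)\ \ge\ \mathbb E_\tau\,\mathcal K^{R_k}(G)\ \ge\ c_{k,r}\,I(G)-3.$$
*Consequently,*
$$\mathcal K^k(G)\ \ge\ c_{k,r}\big(\mathcal D(G)-\log(\mathcal D(G)+2)\big)-4.$$

*Proof.* Take $\nu$ from Lemma 4.2 and $\mu$ from Lemma 5.1. By (5) and Gibbs' inequality,
$$I(G)\le1+\mathbb E\log\frac{P(Y'\mid X')}{\mu(Y')}\le\mathbb E\log\frac1{\nu[X,Y]}+\log\big(2(r+1)(r+2)\big).$$
Average Lemma 4.2 over $(X,Y)$ and use $c_{k,r}\le1/(r+1)$. This gives
$$\mathbb E_\tau\,\mathcal K^{R_k}(G)\ge c_{k,r}I(G)-\frac{\log\big(2e(r+1)(r+2)\big)}{r+1}.$$
The last fraction is at most $3$, because $\log((r+1)(r+2))\le2r+1$.

Lemma 3.1 implies $I(G)\ge\mathcal D(G)-\log(\mathcal D(G)+2)-2$, the case $I(G)\ge\mathcal D(G)$ being trivial. Since $c_{k,r}\le1/2$, the second statement follows. ∎

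The tree $R_\infty$ depends neither on the links nor on $r$. So the same random tree has this guarantee for every similarity data space on $V$. A new point is inserted by reading its attributes in priority order, and no old point is reclassified.

The next theorem needs no bound on the radius.

**Theorem 5.2** (Interpretation link by link). *Let $G$ be a similarity data space, $T$ any encoding tree, and $t\ge0$. With probability at least $1-2^{-t}$ over $(X,Y)$,*
$$\mathbb E_\tau\,\ell_{R_\infty}(X,Y)\ \ge\ \frac{\ell_T(X,Y)-2\log(\ell_T(X,Y)+2)-t}{\delta(X,Y)+1}-6.$$

*Proof.* Write $\bar\ell=\mathbb E_\tau\ell_{R_\infty}$. For $s\ge1$, let $\nu^{(s)}$ be given by Lemma 4.2 with $r=s$. Let $\nu^{(0)}$ be the law of the vector of $X$. For every link of length $s\ge0$,
$$\log\frac1{\nu^{(s)}[x,y]}\le(s+1)\bar\ell(x,y)+\log e.$$
Apply Lemma 5.1 to $\nu^{(s)}$ with $r=s$ to obtain $\mu^{(s)}$. The measure $\mu=\sum_{s\ge0}\mu^{(s)}/((s+1)(s+2))$ has mass at most $1$. If $a(x,y)>0$ and $\delta(x,y)=s$, then
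$$\log\frac{P(y\mid x)}{\mu(y)}\le(s+1)\bar\ell(x,y)+\log e+2(2s+1).\tag{6}$$

Define
$$Z=\frac{\mu(Y')}{P(Y'\mid X')}\cdot\frac{2^{\ell_T(X',Y')}}{(\ell_T(X',Y')+2)^2}.$$
Use (5), and group the points $x$ by $j=\lfloor\ell_T(x,y)\rfloor$. By (2),
$$\mathbb EZ\le2\sum_y\mu(y)\sum_{j\ge0}2^{-j}\frac{2^{j+1}}{(j+2)^2}\le4.$$
So $\log Z\le t+2$ with probability at least $1-2^{-t}$. On this event (6) gives the claim, since $2+\log e+2(2s+1)\le6(s+1)$. The claim is symmetric in the two endpoints, so it passes from $(X',Y')$ to $(X,Y)$. ∎

For links of length one, the similarity hypothesis can be dropped.

**Proposition 5.1** (Subgraphs of hypercubes). *Let $G$ be a data space of radius $1$ whose $n$ points have distinct vectors. Then $\mathcal K^k(G)\ge c_{k,1}\mathcal D(G)-2$. If $G$ is regular, then $\mathcal K(G)\ge\frac12\log n-2$.*

*Proof.* Here $\nu[x,y]=\nu(x)+\nu(y)$ for every link, so $\mathbb E\big[\nu[X,Y]/(\pi(X)+\pi(Y))\big]\le2$. By Jensen's inequality,
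$$\mathbb E\log\frac1{\nu[X,Y]}\ge\mathbb E\log\frac1{\pi(X)+\pi(Y)}-1.$$
The right side is at least $\mathcal D(G)-1$, and it equals $\log n-2$ if $G$ is regular. Apply Lemma 4.2. ∎

### 5.3 Interpretable approximate decoders

**Theorem 5.3** (Decoding and interpreting with one tree). *Let $G$ be a similarity data space of radius $r\ge1$, and let $0<\varepsilon\le1$. Some encoding tree $T$ satisfies both*
$$\mathcal D^T(G)\ge(1-\varepsilon)\mathcal D(G)\qquad\text{and}\qquad\mathcal K^T(G)\ge\frac{\varepsilon\,I(G)}{9(r+1)}-3.$$

*Proof.* Fix a decoder $T^*$. For $S\subseteq[m]$, let $E_S$ be the event $X_S=Y_S$, and put
$$f(S)=\mathbb E[\mathbf 1_{E_S}h_X(S)],\qquad\omega(S)=\sum_{j\in S}\frac{\mathbb E[\mathbf 1_{X_j\ne Y_j}\,\ell_{T^*}(X,Y)]}{\mathcal D(G)}.$$
Take $\omega=0$ if $\mathcal D(G)=0$. Note that $\omega([m])\le r$.

Let $T(S)$ first split $V$ by the values on $S$, and then follow $T^*$ inside each class. Counting only the links in $E_S$ gives
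$$\mathcal D^{T(S)}\ge(1-\omega(S))\mathcal D(G),\qquad\mathcal K^{T(S)}\ge f(S).$$
Let $f^*$ be the maximum of $f$ over sets that are singletons or have $\omega\le\varepsilon$.

Take any $S$. Start from its singletons, and merge two groups whenever their total $\omega$ is at most $\varepsilon$. At the end at most one group has $\omega\le\varepsilon/2$. So we obtain groups $S^1,\dots,S^b$ with $b\le2\omega(S)/\varepsilon+1$.

Suppose $\beta=\Pr(E_S)>0$, and let $H'$ denote entropy conditional on the event $E_S$. Gibbs' inequality and subadditivity give
$$bf^*\ge\sum_if(S^i)\ge\beta\sum_iH'(X_{S^i})\ge\beta H'(X_S).$$
The conditional law of $X$ is at most $\pi/\beta$. Hence $\beta H'(X_S)\ge f(S)-\beta\log(1/\beta)$, and so $bf^*\ge f(S)-1$. This also holds if $\beta=0$.

Now take $S=S_{1/(r+1)}$. Then $\mathbb E_\tau b\le3/\varepsilon$ and $f(S)=\mathcal K^{R_2}(G)$. Theorem 5.1 yields
$$f^*\ge\frac\varepsilon3\Big(\frac{I(G)}{e(r+1)}-4\Big).$$
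If $f^*$ is attained by a set with $\omega\le\varepsilon$, use the tree of that set. Otherwise it is attained by a singleton $\{j\}$, so $f^*\le H(X_j)\le1$, and we use $T^*$. In both cases $\mathcal K^T\ge f^*-1$, which suffices. ∎

## 6 Theoretical Limitations of Knowledge Trees

In this section $r$ is fixed, and implied constants may depend on it.

### 6.1 Three lemmas

**Lemma 6.1** (Chain lemma). *Consider a chain of at most $k$ subsets of $[m]$ whose largest member is $[m]$. Let $\Delta$ be a uniform $r$-subset, and let $B(\Delta)$ be the smallest member containing it. Then $\mathbb E\,(m-|B(\Delta)|)\le c_{k,r}m$.*

*Proof.* List the members as $[m]=B_0\supset B_1\supset\cdots$, with $|B_i|=(1-p_i)m$. The expectation equals $m\sum_{i\ge1}(p_i-p_{i-1})\Pr(\Delta\subseteq B_i)$, and $\Pr(\Delta\subseteq B_i)\le(1-p_i)^r$. ∎

**Lemma 6.2** (Cube lemma). *Suppose $G$ contains a $g$-dimensional hypercube. For any encoding tree and any $t\ge0$, at most a $t/g$ fraction of the edges $xy$ of that hypercube have $|T_{xy}|\le2^t$. Hence the mean of $\log|T_{xy}|$ over these edges is at least $g/2$.*

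*Proof.* Any $b$ vertices of a hypercube span at most $\frac12b\log b$ edges [10]. Apply this inside each maximal module of size at most $2^t$, and then integrate over $0\le t\le g$. ∎

In particular, the $n$-vertex hypercube has $\mathcal D\le\frac12\log n$. By Proposition 5.1, it is within two bits of the least decodable regular $n$-vertex subgraph of any hypercube.

Let $C\subseteq\mathbb F_2^m$ be a maximal linear code of minimum distance greater than $3r$. By maximality every vector is within distance $3r$ of $C$, so $\log|C|\ge m-3r\log(m+1)$. Call an attribute *free* in a module if it takes both values there.

**Lemma 6.3** (Extension lemma). *Let $G$ have unit weights and at least $m$ attributes. Suppose its set of vectors is invariant under adding words of $C$ to the first $m$ attributes. If $b$ of those attributes are free in a module $A$, then*
$$\log\frac1{\pi(\overline A)}\le\log{\rm vol}(G)-b+O(\log m).$$

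*Proof.* At least $2^{b-O(\log m)}$ words of $C$ are supported on the $b$ free attributes. Adding them to one point of $A$ gives distinct points of $\overline A$, each of degree at least $1$. ∎

### 6.2 The price of interpretation is exact

Surrounding separated centers by their Hamming neighbors is also the idea of the lower bounds in [5, 9]. Here the centers form a dense code, so that a label with many free attributes matches many centers.

**Theorem 6.1** (Knowledge against decoding information). *For every $r\ge1$ there are threshold graphs of radius $r$ on $n\to\infty$ points such that, for all $2\le k\le\infty$,*
$$\mathcal D^k(G)=(1-o(1))\log n,\qquad\mathcal K^k(G)=(c_{k,r}+o(1))\log n.$$

*Proof.* For each $c\in C$, take $N=\lceil m^{r-1/2}\rceil$ *hubs* with vector $c$. For each $r$-subset $\Delta$, also take one *satellite* with vector $c+\mathbf 1_\Delta$. Points belonging to different codewords are not linked. So the threshold graph has $|C|$ isomorphic components, and using them as modules gives $\mathcal D^2\ge\log|C|$. Both $\log n$ and $\log{\rm vol}(G)$ are $m+O(\log m)$. As $\mathcal D\le H(\pi)\le\log n$, the first statement follows.

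A component has $\Theta(m^{2r-1/2})$ hub–satellite links and $O(m^{2r-1})$ hub–hub links. Linked satellites have intersecting sets $\Delta$, so it has $O(m^{2r-1})$ satellite–satellite links. The last two kinds therefore contribute $O(\sqrt m)$ to any $\mathcal K^T$.

Let $T$ have height at most $k$, and fix a hub $x$. The sets of free attributes of its proper ancestors form a chain as in Lemma 6.1. If $y=x+\mathbf 1_\Delta$, every attribute of $\Delta$ is free in $T_{xy}$. By Lemmas 6.3 and 6.1, the mean of $\log(1/\pi(\overline{T_{xy}}))$ over these satellites is at most $c_{k,r}m+O(\log m)$. This proves the upper bound on $\mathcal K^k$. Theorem 5.1 gives the lower bound. ∎

[Remark: These graphs have structural entropy $O(\log\log n)$. Yet every tree whose non-leaf modules equal their extensions has structural entropy at least $(r/(r+1)-o(1))\log n$. So the price is bounded for decoding information and unbounded for structural entropy, although the two objectives have the same optimal trees.]

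### 6.3 The decodable fraction of mutual information is exact

**Theorem 6.2** (Decoding against mutual information). *Fix $L>r\ge1$ and $2\le k\le\infty$. There are connected similarity data spaces $G_q$ of radius $r$ such that, as $q\to\infty$,*
$$I(G_q)=(L-r)\log q+1,\qquad\mathcal D^k(G_q)\le(c_{k,r}L+1+o(1))\log q.$$

Taking $L$ large shows that the factor of $I(G)$ in Theorem 5.1 cannot be improved even by trees with no interpretation.

*Proof.* The points are the *words* $y\in[q]^L$ and the *patterns* $x$ obtained by blanking exactly $r$ positions of a word. Attribute $(i,b)$ says that position $i$ holds letter $b$. Link each pattern to its $q^r$ completions with unit weight. Definition 3.2 holds with $a=w/2$. Counting gives $Q(x,y)/(\pi(x)\pi(y))=2q^{L-r}$ on every link, which proves the formula for $I$.

Let $T$ have height at most $k$. The *level* of a module containing $b\ge1$ words is $\lfloor\log_qb\rfloor$. If $T_{xy}$ has level $t$, then
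$$\ell_T(x,y)\le(L-t)\log q+1.\tag{7}$$
For a word $y$ and $0\le t\le L$, let $A_t(y)$ be the set of words in the largest module of level at most $t$ containing $y$. For each $t$ these sets partition $[q]^L$.

Put $\gamma=1/(2L)$. Let $B_t(y)$ be the set of positions $i$ such that at least $q^{1-\gamma}$ words of $A_t(y)$ agree with $y$ outside $i$. The sets $B_t(y)$ increase with $t$, and $B_L(y)=[L]$.

*Claim 1. All but an $o(1)$ fraction of words $y$ have $|B_t(y)|\le t+1$ for every $t$.*

Let $\rho$ be the uniform distribution on one part $A$ of the partition for $t$. For each $i$, the ratio $\rho(y_i\mid y_{<i})/\rho(y_i\mid y_{-i})$ has mean
$$\sum_{y\in A}\rho(y_{-i})\,\rho(y_i\mid y_{<i})\le1.$$
So, outside a set of $\rho$-measure at most $Lq^{-\gamma}$, all $L$ ratios are at most $q^\gamma$. In that case
$$q^{-(t+1)}<\frac1{|A|}=\prod_i\rho(y_i\mid y_{<i})\le q^{-(1-2\gamma)|B_t(y)|}.$$
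As $2\gamma|B_t(y)|\le1$, we get $|B_t(y)|<t+2$. A union bound over $t$ proves the claim.

*Claim 2. For all but an $o(1)$ fraction of links $xy$, the blanks of $x$ lie in $B_t(y)$, where $t$ is the level of $T_{xy}$.*

Fix $x$, $t$ and a blank position $i$. All completions $y$ for which $T_{xy}$ has level $t$ share the same set $A_t(y)$, because the modules defining these sets all contain $x$. The completions split into $q^{r-1}$ lines in direction $i$. On each line, fewer than $q^{1-\gamma}$ of these $y$ have $i\notin B_t(y)$. So the exceptional fraction is at most $r(L+1)q^{-\gamma}$.

Now fix $y$. The levels $t$ of its proper ancestors give a chain of at most $k$ sets $B_t(y)$, with largest member $[L]$. The blank set $\Delta$ of a random neighbor is a uniform $r$-subset. For links satisfying both claims, $L-t\le L+1-|B(\Delta)|$. The other links contribute $o(\log q)$. Inequality (7) and Lemma 6.1 finish the proof. ∎

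### 6.4 Decoders without knowledge

**Theorem 6.3** (Decoders need not be interpretable). *There are threshold graphs of radius $1$ on $n\to\infty$ points with*
$$\mathcal D(G)=(1-o(1))\log n,\qquad\mathcal K(G)\ge(1/2-o(1))\log n,$$
*in which every decoder $T$ has $\mathcal K^T(G)=o(\log n)$.*

*Proof.* Take $C$ as above with $r=1$, and let $g=\lceil m^{1/2}\rceil$ and $N=\lceil m^{1/4}\rceil$. We use $m+g$ attributes. For each $c\in C$ and $u\in\{0,1\}^g$, take a *block* of $N$ hubs $(c,u)$ and $m$ satellites $(c+e_j,u)$. Per block, the threshold graph has:

- $mg/2$ satellite–satellite links, which form disjoint $g$-dimensional hypercubes;
- $Nm$ hub–satellite links, all inside the block;
- $O(N^2g)=O(m)$ hub–hub links.

The first kind makes up a $1-o(1)$ fraction of the links. There are $|C|$ isomorphic components, and both $\log n$ and $\log{\rm vol}(G)$ are $m+O(\sqrt m)$. This gives the value of $\mathcal D(G)$, and Theorem 5.1 gives the bound on $\mathcal K(G)$.

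All degrees lie between $1$ and $O(m)$. Hence a decoder minimizes the mean of $s(xy)=\log|T_{xy}|$ over the links, up to $O(\log m)$.

Compare a decoder with the tree that splits first by $c$, then by the bits of $u$ one at a time, and then into singletons. In that tree the mean of $s$ on the three kinds of links is $g/2+O(\log m)$, $O(\log m)$ and $O(g)$, respectively. By Lemma 6.2, every tree has mean at least $g/2$ on the first kind. So in a decoder the sum of $s$ over hub–satellite links is $O(mg\log m)$ per block on average. Its mean over those links is therefore $O(m^{1/4}\log m)$.

Put $t=m^{1/3}$, and let $A(y)$ be the largest module of size at most $2^t$ containing $y$. By Markov's inequality, only an $o(1)$ fraction of hub–satellite links have $s>t$. Choose a random block, and in it a hub $x$ and satellites $y,y'$, uniformly and independently. With probability $1-o(1)$ we have $A(y)=A(x)=A(y')$.

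Thus, for a uniform satellite $y$, the module $A(y)$ contains on average $(1-o(1))m$ satellites of the block of $y$. If it contains $b\ge2$ of them, then $b$ of the first $m$ attributes are free in it.

By Lemma 6.2, all but an $o(1)$ fraction of satellite–satellite links $yz$ have $s>t$, and hence $T_{yz}\supseteq A(y)$. A random end of a random such link is a uniform satellite. So $T_{yz}$ has on average $(1-o(1))m$ free attributes among the first $m$. Lemma 6.3 now gives $\mathcal K^T(G)=o(m)$. ∎

### 6.5 Similarity is necessary

Proposition 5.1 does not extend to radius $2$. For even $n$, take the points $0,e_1,\dots,e_n$, link the $e_i$ in a path, and link each of them to $0$. Pairing consecutive points of the path gives $\mathcal D\ge\frac14\log n-1$. But the extension of every module with at least two points contains $0$, and $\pi(0)>1/4$. Hence $\mathcal K\le2$.

## 7 Conclusions and Discussion

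For similarity data spaces of radius $r$, the question of the introduction has an exact answer.

1. As $\mathcal D\to\infty$, the worst ratio $\mathcal K^k/\mathcal D$ tends to $c_{k,r}$. At unrestricted height this is $1/(r+1)$. The worst ratio $\mathcal D^k/I$ has the same limit as $I\to\infty$.
2. One random trie attains the unrestricted ratio for every way of linking the data by similarity. Restricting the height to two lowers the guarantee by a factor of at most $e$.
3. Maximizing decoding information does not by itself produce knowledge in the sense of Definition 3.4. Approximate maximization is compatible with it.

Two questions remain. The first is the best trade-off between $\mathcal D^T$ and $\mathcal K^T$ for a single tree, since we do not know whether the linear dependence on $\varepsilon$ in Theorem 5.3 is optimal. The second concerns real-valued attributes, where a link may change every attribute slightly. Our results do not cover that case.

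## References

[1] T. Argov and T. Wagner. SpEx: A spectral approach to explainable clustering. *NeurIPS*, 2025. arXiv:2511.00885.

[2] M. Bawa, T. Condie and P. Ganesan. LSH forest: Self-tuning indexes for similarity search. *WWW*, 2005.

[3] A. Bogdanov and E. Mossel. On extracting common random bits from correlated sources. *IEEE Trans. Information Theory*, 57(10), 2011.

[4] F. R. K. Chung, R. L. Graham, P. Frankl and J. B. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A*, 43, 1986.

[5] S. Dasgupta, N. Frost, M. Moshkovitz and C. Rashtchian. Explainable $k$-means and $k$-medians clustering. *ICML*, 2020. arXiv:2002.12538.

[6] P. Gács and J. Körner. Common information is far less than mutual information. *Problems of Control and Information Theory*, 2(2), 1973.

[7] B. Gamlath, X. Jia, A. Polak and O. Svensson. Nearly-tight and oblivious algorithms for explainable clustering. *NeurIPS*, 2021. arXiv:2106.16147.

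[8] B. Ganter and R. Wille. *Formal Concept Analysis: Mathematical Foundations*. Springer, 1999.

[9] A. Gupta, M. R. Pittu, O. Svensson and R. Yuan. The price of explainability for clustering. *FOCS*, 2023. arXiv:2304.09743.

[10] S. Hart. A note on the edges of the $n$-cube. *Discrete Mathematics*, 14, 1976.

[11] P. Indyk and R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. *STOC*, 1998.

[12] A. Li. Structural information learning machinery: Learning from observing, associating, optimizing, decoding, and abstracting. arXiv:2001.09637, 2020.

[13] A. Li and Y. Pan. Structural information and dynamical complexity of networks. *IEEE Trans. Information Theory*, 62(6), 2016.

[14] A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications*, 19(4), 2008.

[15] Y. Pan, F. Zheng and B. Fan. An information-theoretic perspective of hierarchical clustering. arXiv:2108.06036, 2021.

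[16] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
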